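\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Wc}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{re}{Remark}[section]
\numberwithin{equation}{section}

\title{The optimal rate of empirical approximation to the position law
by Langevin dynamics with mean-square bounded forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the empirical measure of the positions of an underdamped
Langevin particle can approach a given law. The force may depend on the past
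in any way, provided that force and velocity have bounded mean square. In the
plane, the expected $1$-Wasserstein error at a large time $t$ is at least
$ct^{-3/4}$. Given the invariant position law of a mean-field Langevin
dynamics that satisfies the hypotheses of Cao and Du, we construct from that
law a self-interacting force which attains this order, without logarithmic
loss. In dimension $d\ge2$, for test functions with $m\le d-1$ bounded
derivatives, and under a smoothness condition on the law if $m\ge2$, the
optimal exponent is $\min\{m/(d-1),(2m+1)/(2d)\}$.
\end{abstract}

\section{Introduction}

Consider the mean-field Langevin dynamics on $\R^{2d}$,
\begin{equation}\label{mf}
\dd X_t=V_t\dd t,\qquad
\dd V_t=\Big(b^{E}(X_t)+\int b^{I}(X_t,x)\,\mathcal L(X_t)(\mathrm dx)
-\gamma V_t\Big)\dd t+\sqrt{2\gamma}\dd B_t,
\end{equation}
with Lipschitz forces $b^E,b^I$ and damping $\gamma>0$. Let $\mu^*$ be an
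invariant measure and $\mu_X^*$ its position marginal. Cao and Du \cite{CD}
approximate $\mu^*$ by a single trajectory, on which $\mathcal L(X_t)$ is
replaced by $\Ec_t(X)=\frac1t\int_0^t\delta_{X_s}\dd s$. Under dissipativity
and weak interaction conditions taken from \cite{Sch}, they show that the
expected $1$-Wasserstein error is $O(t^{-\varepsilon})$ for
$\varepsilon<\min\{\frac14,\frac1{2d}\}$, subject to one more restriction on
$\varepsilon$ that comes from the interaction. They close by observing that
their results are not optimal and by suggesting weighted empirical measures.

Rates for first-order self-interacting schemes appear in \cite{DJL,CP}. For
Markov processes, sharp rates in the elliptic case are given in \cite{WZ}, and
upper bounds covering underdamped Langevin dynamics in \cite{Wa,SWWZ}. None of
these rates is faster than $t^{-1/2}$. Yet $t^{-1/2}$ is no barrier to a
sampler that uses its history. Errors close to $1/t$ are obtained by online
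thinning or balancing of independent samples \cite{DFGR,BJMSS}, by
self-balancing samplers \cite{MR}, and by self-avoiding walks on finite state
spaces \cite{DA}. A lower bound for one scheme therefore does not say how far
the approach of \cite{CD} can be taken.

We answer this question for all processes of the form
\begin{equation}\label{sde}
\dd X_t=V_t\dd t,\qquad \dd V_t=F_t\dd t+\sqrt{2\gamma}\dd B_t,
\end{equation}
where $F$ is adapted and $F,V$ have bounded mean square. Kernels, weights and
memory are otherwise unrestricted. We measure the error of the positions. They
are all that the interaction in \eqref{mf} sees, and for gradient forces the
equilibrium velocity is an independent Gaussian. For $d=2$ we find that the
best possible order of $\E\Wc_1(\Ec_t(X),\mu_X^*)$ is exactly $t^{-3/4}$. The
lower bound holds for every target (Theorem~\ref{lower}), and the upper bound
holds under the hypotheses of \cite{CD}, including non-gradient forces
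(Theorem~\ref{upper}). We know of no earlier sharp bound over the class
\eqref{sde}. The force that attains the bound is built from $\mu_X^*$, so it
proves sharpness but is not a method for computing an unknown $\mu_X^*$.

Here is the heuristic behind the exponent. A square of side $h$ is crossed
about $th$ times, each time for a duration $h$. The fluctuations of the
occupation times of $h^{-2}$ squares thus add up to $\sqrt{t/h}$. We shall see
that a force can change this sum by $t\sqrt h$ and no more. The two quantities
agree at $h=t^{-1/2}$, where the transport cost is $h\sqrt h=t^{-3/4}$.

The factor $\sqrt h$ is the half derivative of velocity averaging \cite{GLPS}.
We extend this gain to adapted forces by the John--Nirenberg inequality, used
in the manner of regularization by noise (cf.~\cite{Da,Le}). For the upper
bound we prescribe the joint invariant density of the particle and its memory,
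and then solve for the force. Explicit invariant measures of this kind are
known for first-order self-repelling diffusions \cite{TTV,BG}. In our case the
force acts only on the velocity, and the product density needs two correctors.

Section~\ref{results} contains the statements. Section~\ref{proofs} proves
them, apart from the construction of a stationary process, which occupies
Section~\ref{stationary}. Section~\ref{example} treats the planar version of
the test equation of \cite{CD}.

We use the following notation. Put $\br x=(1+|x|^2)^{1/2}$ and $Y=(X,V)$. The
standard Gaussian density on $\R^d$ is $M$, and $Q_n(r)=n+[-r,r]^d$ for
$n\in\mathbb Z^d$. For an integer $m\ge1$, let
\[
\Dc_m(\mu,\nu)=\sup\big\{|\mu(f)-\nu(f)|:\ \|\nabla^if\|_\infty\le1
\text{ for }1\le i\le m\big\},
\]
so that $\Dc_1=\Wc_1$. Positive constants $c,C$ may change from line to line.

\section{Main results}\label{results}

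Throughout, $d\ge2$. A solution of \eqref{sde} may be defined on any filtered
probability space carrying a Brownian motion $B$ and a progressively
measurable $F$. Set
\[
\varepsilon^*=\min\Big\{\frac m{d-1},\frac{2m+1}{2d}\Big\}.
\]

\begin{theo}\label{lower}
Let $m\ge1$ and $A>0$. There are $c,t_0>0$, depending only on $d,m,\gamma,A$,
with the following property. If $t\ge t_0$ and a solution of \eqref{sde}
satisfies
\begin{equation}\label{budget}
\E\int_0^t\big(|V_s|^2+|F_s|^2\big)\dd s\le At,
\end{equation}
then $\E\Dc_m(\Ec_t(X),\mu)\ge c\,t^{-\varepsilon^*}$ for every probability
measure $\mu$ on $\R^d$ with finite first moment.
\end{theo}

The force is allowed to know both $\mu$ and the horizon $t$. Condition
\eqref{budget} holds for \eqref{mf}, for its self-interacting version and for
all weighted variants, whenever their second moments stay bounded.

\begin{assum}\label{ass}
The forces $b^E,b^I$ are Lipschitz, and \eqref{mf} has an invariant measure
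$\mu^*$ with finite first moment. Put
$b=b^E+\int b^I(\cdot,x)\mu_X^*(\mathrm dx)$. The semigroup $P_t$ of
\eqref{sde} with $F_t=b(X_t)-\gamma V_t$ satisfies
$\operatorname{Lip}(P_t\Phi)\le Ce^{-ct}\operatorname{Lip}(\Phi)$ for all
Lipschitz $\Phi$.
\end{assum}

By \cite[Proposition 4.2]{CD}, this assumption follows from the hypotheses of
Theorems 2.1 and 2.2 of that paper. It implies that $\mu_X^*$ has a positive,
locally Lipschitz density $\rho$ (Lemma~\ref{target}).

\begin{theo}\label{upper}
Let Assumption~\ref{ass} hold and let $1\le m\le d-1$. If $m\ge2$, suppose
also that
\begin{equation}\label{smooth}
|\nabla^i\rho(x)|\le e^{C\br x}\rho(x),\qquad 2\le i\le m.
\end{equation}
For every $\eta>0$ there is a solution of \eqref{sde} on $[0,\infty)$ such
that, for all $t$,
\[
F_t=\nabla\log\rho(X_t)-\gamma V_t+u_t,\qquad \E|u_t|^2\le\eta,\qquad
\mathcal L(X_t,V_t)=\rho\otimes M,
\]
and, for all $t\ge2$ and a constant $C$ independent of $t$,
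\[
\E\Dc_m(\Ec_t(X),\mu_X^*)\le
\begin{cases}
C\,t^{-\varepsilon^*},&2m\ne d-1,\\
C\,t^{-1/2}\log t,&2m=d-1.
\end{cases}
\]
On each interval $[2^j,2^{j+1})$, the force $u_t$ is a function of
$(X_t,V_t)$, of finitely many integrals $\int_{2^j}^tf_k(X_s)\dd s$, and of
random offsets drawn at time $2^j$.
\end{theo}

For $\Wc_1$ the optimal order is therefore $t^{-3/4}$ if $d=2$ and
$t^{-1/(d-1)}$ if $d\ge4$. For $d=3$ a factor $\log t$ separates the two
bounds. Under \eqref{smooth}, the optimal order for $\Dc_{d-1}$ is
$t^{-1+1/(2d)}$. We do not treat $d=1$.

\begin{re}
If $b=-\nabla U$ and $e^{-U}$ is a probability density, then $\rho=e^{-U}$ and
$\mu^*=\rho\otimes M$. In this case $u$ is a small perturbation of the
equilibrium force of \eqref{mf}, and $\Ec_t(X)\otimes M$ approximates all of
$\mu^*$ with the same $\Wc_1$ error. Condition \eqref{smooth} holds if the
derivatives of $b$ of orders $1,\dots,m-1$ are bounded.

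The same rates can be reached from any square integrable initial value
$(X_0',V_0')$, with a finite $A$ in \eqref{budget}. Take it independent of the
process above, and add to $X_s$, for $s\le1$, the cubic polynomial with value
and derivative $(X_0'-X_0,V_0'-V_0)$ at $0$ and $(0,0)$ at $1$.
\end{re}

\begin{re}
In phase space, no force gives an exponent above $1/(2d-2)$. Indeed, stop $Y$
each time it has moved by $h\le1$. By \eqref{budget} and the orthogonality of
Brownian increments, the path is covered by $N$ balls of radius $h$, with
$\E N\le Ct/h^2$ for $t\ge1$. Under Assumption~\ref{ass}, $\mu^*$ has a
bounded density. Testing with the distance to the path, capped at $h$, gives
$\E\Wc_1(\Ec_t(X,V),\mu^*)\ge h(1-Cth^{2d-2})$. Now take $h=ct^{-1/(2d-2)}$.
\end{re}

\section{Proofs of Theorems \ref{lower} and \ref{upper}}\label{proofs}

\subsection{Preliminaries}

Let $\E^0_y$ refer to the free process, that is, to \eqref{sde} with $F=0$ and
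$Y_0=y$. For a solution of \eqref{sde} started at $y$ and a bounded functional
$\Phi$ of the path on $[0,\delta]$,
\begin{equation}\label{entropy}
\E\,\Phi(Y)\le\frac1{4\gamma}\E\int_0^\delta|F_s|^2\dd s+\log\E^0_ye^{\Phi(Y)}.
\end{equation}
This holds because the first term on the right bounds the relative entropy of
the two path laws \cite{Leh}. We also apply \eqref{entropy} conditionally on
the past at a stopping time.

Call a continuous function $f$ \emph{$h$-oscillating} if $|f|\le1$ and
\[
\Big|\int f(x+av)M(v)\dd v\Big|\le h^2/a^2\qquad\text{for all }x\in\R^d,\ a>0.
\]
Suppose that $\varphi\in C_c(\R^d)$ has vanishing moments of orders $0$ and
$1$, and that $|\theta|\le1$. Taylor's formula for the Gaussian density shows
that
\[
\sum_{i\in\mathbb Z^d}\theta(i)\varphi(x/h-i)\qquad\text{and}\qquad
h^{-d}\int\theta(z)\varphi\big((x-z)/h\big)\dd z
\]
are $h$-oscillating after division by a constant depending only on $\varphi$.

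\begin{lemma}\label{aver}
Let $S\le S'\le S+\delta$ be bounded stopping times. Let $\delta\in(0,1]$ and
the $h$-oscillating function $f$ be $\Fc_S$-measurable. Then every solution of
\eqref{sde} satisfies
\[
\E\Big[\Big|\int_S^{S'}f(X_s)\dd s\Big|\ \Big|\ \Fc_S\Big]\le
C\sqrt h\,\delta^{1/4}\,\E\Big[1+\int_S^{S'}|F_s|^2\dd s\ \Big|\ \Fc_S\Big].
\]
\end{lemma}

\begin{proof}
For the free process and $r<s$, the law of $X_s$ given $X_r$ alone is
Gaussian. Its covariance is the identity times
\[
2\gamma\big(r(s-r)^2/4+(s-r)^3/3\big)\ge\gamma s(s-r)^2/2.
\]
Hence $J_r=\int_0^rf(X_s)\dd s$ satisfies, for all $y$ and all
$\delta'\le\delta$,
\[
\E_y^0J_{\delta'}^2\le C\int_0^\delta\!\!\int_0^s
\min\Big\{1,\frac{h^2}{s(s-r)^2}\Big\}\dd r\dd s
\le Ch\sqrt\delta=:\varkappa^2.
\]
By the Markov property, the continuous martingale $\E_y^0[J_\delta|\Fc_r]$
stays within $\varkappa$ of $J_r$ and has BMO norm at most $\varkappa$. The
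John--Nirenberg inequality \cite[Theorem 2.1]{Ka} and Doob's inequality give
$\E^0_y\exp(c\sup_{r\le\delta}|J_r|/\varkappa)\le C$. Switch off the force
after $S'$, and apply \eqref{entropy} at time $S$ with
$\Phi=c\sup_{r\le\delta}|J_r|/\varkappa$.
\end{proof}

The rest of this subsection is needed only for Theorem~\ref{upper}, whose
hypotheses we assume. Take a tensor product Daubechies basis \cite{Dau} of
class $C^{3d+7}$ with at least $3d+7$ vanishing moments. Let $\phi$ be its
scaling function. Denote by $\varphi_k$ the functions $\varphi(x/h-i)$, where
$\varphi$ is a mother wavelet, $h\in\{1,\frac12,\frac14,\dots\}$ and
$i\in\mathbb Z^d$. We call $h_k=h$ the scale of $k$, and
$n(k)=\lfloor hi\rfloor$ its cell. To each cell $n$ we add, with scale $1$,
the $d$ differences $\phi(\cdot-n+e_j)-\phi(\cdot-n)$. Each cell has at most
$Ch^{-d}$ indices of scale $h$. Every $\varphi_k$ has integral zero and is
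supported in $Q_{n(k)}(R)$, for a fixed $R\ge2$.

\begin{lemma}\label{target}
The measure $\mu^*$ has a bounded density, and
\begin{equation}\label{rho}
|\nabla\log\rho(x)|\le C\br x,\qquad e^{-C\br x^2}\le\rho(x)\le Ce^{-c|x|^2}.
\end{equation}
Let $f$ be a test function for $\Dc_m$ with $\mu_X^*(f)=0$. Then pointwise
\begin{equation}\label{expand}
f=\sum_kc_kf_k,\qquad f_k:=\varphi_k/\rho,\qquad
|c_k|\le h_k^m\,e^{C\br{n(k)}}\rho(n(k)),
\end{equation}
where $C$ does not depend on $f$.
\end{lemma}

\begin{proof}
Here $Y$ is the Markov process with semigroup $P_t$. Let $\Phi$ be
$1$-Lipschitz. By Gronwall's lemma, the $i$th increment of the martingale
$(P_{N-i}\Phi(Y_i))_{i\le N}$ is bounded by
$Ce^{-c(N-i)}(1+\sup_{i-1\le s\le i}|B_s-B_{i-1}|)$. The martingale is
therefore sub-Gaussian, uniformly in $N$. Letting $N\to\infty$ gives
$\int e^{c|y|^2}\mu^*(\mathrm dy)<\infty$.

For a Lipschitz drift, the transition density at time $1$ exists and is
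bounded \cite[Theorem 1.1]{DM}. So $\mu^*$ has a bounded density $q$. The
stochastic flow at time $1$ has Jacobian $e^{-\gamma d}$. Inverting it, we may
take $q=e^{\gamma d}\hat P_1q$, where $\hat P$ is the semigroup of
\[
\dd\hat X=-\hat V\dd t,\qquad
\dd\hat V=(\gamma\hat V-b(\hat X))\dd t+\sqrt{2\gamma}\dd B.
\]
We now use coupling by change of measure, as in \cite{GW}. Given $y,y'$, let
$\zeta$ be the cubic polynomial for which $(\zeta,-\zeta')$ equals $y'-y$ at
time $0$ and vanishes at time $1$. Adding $(\zeta,-\zeta')$ to the solution
started at $y$ gives a solution started at $y'$, with an extra force bounded
by $C|y-y'|$. By Girsanov's theorem and H\"older's inequality,
\[
\hat P_1\Phi(y')\le(\hat P_1\Phi(y))^{1-\epsilon}e^{C|y-y'|^2/\epsilon},
\qquad 0\le\Phi\le1,\quad 0<\epsilon<1.
\]
Thus $W=\log(e^{\gamma d}\|q\|_\infty/q)\ge0$ satisfies
$W(y)-W(y')\le\epsilon W(y)+C|y-y'|^2/\epsilon$. The choice $\epsilon=1/2$
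gives $W\le C\br y^2$. The choice $\epsilon=|y-y'|/\br y$ then gives
$|\nabla W|\le C\br y$. Together with the Gaussian moment, this yields
$q\le Ce^{-c|y|^2}$. Integration in $v$ gives the two bounds on $\rho$. The
gradient bound follows by splitting $\int|\nabla_xq|\dd v$ at $|v|=C'\br x$
with $C'$ large.

Expand $f\rho$ in the wavelet basis. Its wavelet coefficients obey the bound
in \eqref{expand}, by the vanishing moments, \eqref{rho} and \eqref{smooth}.
What remains is $\sum_n\alpha_n\phi(\cdot-n)$, where
$\alpha_n=\E[f(X_0)\phi(X_0-n)]$ and $Y$ is now stationary. The integer
translates of the one-dimensional scaling function sum to $1$. Hence
$\omega_j=\sum_{i\ge0}\partial_j\phi(\cdot-ie_j)$ has compact support, and
$\partial_j\phi=\omega_j-\omega_j(\cdot-e_j)$. Put
\[
\beta_{n,j}=\int_0^\infty\E\big[f(X_0)V_t^j\,\omega_j(X_t-n)\big]\dd t.
\]
The integrand is bounded by $Ce^{-ct}$, as we see by truncating $V^j_t$ at
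level $1+t$ and using Assumption~\ref{ass}. It is also bounded by
$e^{C\br n}\rho(n)$, as we see by truncating $f(X_0)$ and $V_t^j$ at level
$C'\br n$ and using \eqref{rho}. Splitting the integral at $t=C'\br n^2$ gives
$|\beta_{n,j}|\le e^{C\br n}\rho(n)$.

Since $\E[f(X_0)\phi(X_t-n)]\to0$, integrating its time derivative gives
$\alpha_n=\sum_j(\beta_{n+e_j,j}-\beta_{n,j})$. Therefore
$\sum_n\alpha_n\phi(\cdot-n)
=\sum_{n,j}\beta_{n,j}\big(\phi(\cdot-n+e_j)-\phi(\cdot-n)\big)$.
\end{proof}

By \eqref{rho} we can fix $K_0$ so that $w_n=e^{-K_0\br n}\rho(n)$ satisfies
\begin{equation}\label{weight}
w_n\le\rho\quad\text{and}\quad w_n|\nabla(1/\rho)|\le1\qquad\text{on }Q_n(5R).
\end{equation}
Given $K\ge1$ and $H,\eta\in(0,1]$, define
\[
H_n=He^{K|n|},\qquad a_k=\eta\,w_{n(k)}\,H_{n(k)}^{2/5}\,h_k^{-9/10}.
\]
Call $k$ \emph{active} if $h_k\ge H_{n(k)}$. There are finitely many active
indices. The next theorem is the main step of the upper bound and is proved in
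Section~\ref{stationary}.

\begin{theo}\label{stat}
For each $K$ there are $\eta_0,c,C>0$ such that the following holds for all
$H\le1$ and $\eta\le\eta_0$. There is a Borel function $u(x,v,z)$ for which
equation \eqref{sde}, with
\[
F_t=\nabla\log\rho(X_t)-\gamma V_t+u(X_t,V_t,Z_t),\qquad
\dd Z_t^k=f_k(X_t)\dd t\quad(k\text{ active}),
\]
has a weak solution on any bounded time interval satisfying, at every time,
\[
\mathcal L(X_t,V_t)=\rho\otimes M,\qquad \E|Z_t^k|\le C/a_k,\qquad
\E\big[|u|^2;X_t\in Q_n(2R)\big]\le C\eta^2e^{-c|n|^2}.
\]
\end{theo}

\subsection{Lower bound for adapted forces}

We prove Theorem~\ref{lower} by showing that there is $h_0>0$ such that
\begin{equation}\label{master}
\E\Dc_m(\Ec_t(X),\mu)\ge h^m\big(c\,(th^{d-1})^{-1/2}-C\sqrt h\big),
\qquad t^{-1/(d-1)}\le h\le h_0.
\end{equation}
For large $t$, the choice $h=t^{-1/(d-1)}$ gives the exponent $m/(d-1)$. The
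choice $h=c't^{-1/d}$, with $c'$ small, gives the exponent $(2m+1)/(2d)$.

\emph{Step 1: a convex functional.} Since $d\ge2$, there is a smooth radial
$\varphi$, supported in the unit ball, with $\int_{\R^d}\varphi=0$ and
$\int_\R\varphi(re_1)\dd r=1$. Put $\lambda=(th^{d+1})^{1/2}\ge h$ and
\begin{gather}
\ell(y)=\sqrt{y^2+\lambda^2}-\lambda,\label{huber}\\
D_r(z)=\int_0^r\varphi\Big(\frac{X_s-z}h\Big)\dd s
-t\int\varphi\Big(\frac{x-z}h\Big)\mu(\mathrm dx),\qquad
\Psi_r=h^{-d}\int\ell(D_r(z))\dd z.\notag
\end{gather}
Testing with $h^{-d}\int\operatorname{sgn}D_t(z)\,\varphi((\cdot-z)/h)\dd z$
shows that
\begin{equation}\label{test}
\Psi_t\le Cth^{-m}\Dc_m(\Ec_t(X),\mu).
\end{equation}
Divide $[0,t]$ into intervals $I_j=[j\delta,(j+1)\delta]$, where
$\delta\in[\delta_0/2,\delta_0]$ and the constant $\delta_0$ is chosen in
Step 3. Let $\Delta_j=D_{(j+1)\delta}-D_{j\delta}$. By convexity,
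\[
\Psi_{(j+1)\delta}-\Psi_{j\delta}
=h^{-d}\int\ell'(D_{j\delta})\Delta_j\dd z+\Gamma_j,\qquad\Gamma_j\ge0.
\]
The first term on the right is $\int_{I_j}f(X_s)\dd s$, where $f$ is
$\Fc_{j\delta}$-measurable and is a constant times an $h$-oscillating
function. By Lemma~\ref{aver} and \eqref{budget}, the expected absolute values
of these terms sum to at most $C_1t\sqrt h$. With
$\Lambda=\E\Psi_t+C_1t\sqrt h$, we get
\begin{equation}\label{Lambda}
\max_j\E\Psi_{j\delta}\le\Lambda,\qquad\sum_j\E\Gamma_j\le\Lambda.
\end{equation}

\emph{Step 2: the gain from a nearly straight piece.} For $L\ge1$ and
$\epsilon\le1/(2L)$, let $\Omega_j$ be the event that $V$ oscillates by at
most $\epsilon$ on $I_j$ and takes there a value $v$ with $1/L\le|v|\le L$.
Let $I_j'$ be the middle third of $I_j$, and put $h_0=\delta_0/(24L)$. Suppose
that $\Omega_j$ occurs, $s\in I_j'$ and $|z-X_s|\le\epsilon h$. Whenever
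$s+hr\in I_j$,
\[
\big|(X_{s+hr}-z)/h-rv\big|\le\epsilon(1+|r|).
\]
So $|X_{s+hr}-z|\le h$ is possible only for $|r|\le4L$, and
\[
\Delta_j(z)/h\ge1/|v|-C\epsilon L^2\ge1/(2L)
\]
if $\epsilon=cL^{-3}$ with $c$ small. We fix this $\epsilon$.

Let $\beta_j(x)$ be the proportion of the ball $B(x,\epsilon h)$ on which
$|D_{j\delta}|>\lambda$. Since $\ell''\ge c/\lambda$ on $[-2\lambda,2\lambda]$,
the convexity remainder is at least $ch^2/\lambda$ at each $z$ as above with
$|D_{j\delta}(z)|\le\lambda$. On $\Omega_j$, a given $z$ lies in
$B(X_s,\epsilon h)$ for a set of times $s\in I_j'$ of measure at most $8Lh$.
By Fubini's theorem,
\begin{equation}\label{gain}
\Gamma_j\ge\frac{ch}\lambda\int_{I_j'}\big(1_{\Omega_j}-\beta_j(X_s)\big)\dd s.
\end{equation}

\emph{Step 3: most pieces contribute.} Apply the It\^o--Tanaka formula to $V^1$
and the even function whose second derivative is $1_{[-1/L,1/L]}$. With
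\eqref{budget}, this gives $\E\int_0^t1_{\{|V_s|\le1/L\}}\dd s\le Ct/L$. Also
$\E\int_0^t1_{\{|V_s|\ge L\}}\dd s\le At/L^2$. The mean square oscillation of
$V$ on $I_j$, averaged over $j$, is at most $C\delta$. Choose $L$ large and
then $\delta_0$ small. The average of $\mathbb P(\Omega_j)$ is then at least
$3/4$, and we may also require $A\delta_0\le\gamma$.

We have $\int\beta_j\dd x\le3h^d\Psi_{j\delta}/\lambda$. The position of the
free process has a bounded density at times at least $\delta/3$. Since
$e^{\beta_j}\le1+2\beta_j$, \eqref{entropy} and \eqref{Lambda} give
\[
\E\beta_j(X_s)\le\frac1{4\gamma}\E\int_{I_j}|F_r|^2\dd r
+\frac{Ch^d\Lambda}\lambda,\qquad s\in I_j'.
\]
The first term averages to at most $1/4$. Summing \eqref{gain} over $j$,
\[
\Lambda\ge\frac{cht}\lambda\Big(\frac12-\frac{Ch^d\Lambda}\lambda\Big).
\]
As $\lambda^2=th^{d+1}$, this means $\Lambda\ge c\,(th^{1-d})^{1/2}$. Together
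with \eqref{test}, it proves \eqref{master} and Theorem~\ref{lower}.

\subsection{Convergence of the self-interacting dynamics}

We turn to Theorem~\ref{upper}. The active indices are handled by
Theorem~\ref{stat}. For the others we need an estimate that holds whatever the
force does.

\begin{lemma}\label{fine}
For a solution of \eqref{sde}, a cell $n$ and times $T\le t$, put
\[
N=\E\int_T^{t+1}1_{\{X_s\in Q_n(2R)\}}\big(|V_s|^{-3/2}+|V_s|+|F_s|^2\big)\dd s.
\]
Then for every scale $h<1$,
\[
\sum_{k:\,n(k)=n,\ h_k=h}\E\Big|\int_T^t\varphi_k(X_s)\dd s\Big|
\le C\min\big\{N,\ (h^{1-d}N)^{1/2}+\sqrt h\,N\big\}.
\]
\end{lemma}

\begin{proof}
The bound $CN$ follows from the bounded overlap of the supports. For the other
bound, let $S_0=T$ and
\[
\vartheta_j=(|V_{S_j}|\wedge1)\vee h^{1/3},\qquad
\delta_j=\vartheta_j^2/(1+|V_{S_j}|).
\]
Let $S_{j+1}$ be the first time after $S_j$ at which
$|V_s-V_{S_j}|=\vartheta_j/2$ or $s-S_j=\delta_j$. Write $I_j=[S_j,S_{j+1}]$.
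By continuity, $S_j\to\infty$. On $I_j$ the position moves by at most $1$, and
\begin{equation}\label{speed}
\vartheta_j^{-1}+\delta_j^{-3/4}\le C\big(|V_s|^{-3/2}+|V_s|\big).
\end{equation}
By construction, $1\le|I_j|/\delta_j+4\vartheta_j^{-2}|V_{S_{j+1}}-V_{S_j}|^2$.
Since $\delta_j\le\vartheta_j^2$, it follows that
\begin{equation}\label{one}
1\le C\,\E\Big[\int_{I_j}\big(\delta_j^{-1}+|F_s|^2\big)\dd s\ \Big|\ \Fc_{S_j}\Big].
\end{equation}

Take $\ell$ from \eqref{huber}, with $\lambda>0$ now arbitrary. Expand
$\sum_k\ell(\int_T^{r\wedge t}\varphi_k(X_s)\dd s)$ to second order over each
step $I_j$. A step matters only if $S_j<t$ and $X_{S_j}\in Q_n(R+1)$. This
event belongs to $\Fc_{S_j}$, and on it the step stays in $Q_n(2R)$. By
Lemma~\ref{aver}, \eqref{one} and \eqref{speed}, the first-order terms have
total expectation at most $C\sqrt h\,N$.

During $I_j$ the path spends a time at most $Ch/\vartheta_j$ in the support of
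any $\varphi_k$. If $|V_{S_j}|\ge h^{1/3}$, this is because the velocity
component along $V_{S_j}$ stays above $\vartheta_j/2$. Otherwise
$|I_j|\le\vartheta_j^2=h/\vartheta_j$. As $\ell''\le1/\lambda$, the
second-order term of the step is at most $Ch|I_j|/(\lambda\vartheta_j)$. Using
$|y|\le\ell(y)+\lambda$, we bound the sum in the lemma by
$C(h^{-d}\lambda+hN/\lambda+\sqrt h\,N)$. It remains to optimize in $\lambda$.
\end{proof}

We now define the process. Use Theorem~\ref{stat} with $H=1$ on $[0,1]$, and
with $H=T^{-1/d}$ on $[T,2T]$ for $T=1,2,4,\dots$ The parameter $K$ is fixed
below. At each junction, run the next solution conditioned on its initial
$(X,V)$ being the current one. Both have law $\rho\otimes M$, so each piece
keeps its law. Conditioning on the initial state leaves $B$ a Brownian motion.
Summing over cells gives $\E|u_t|^2\le C\eta^2$, which is as small as we wish.

Let $t\in[T,2T]$. By \eqref{expand}, the expected supremum of
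$|\int_T^t(f(X_s)-\mu_X^*(f))\dd s|$ over all test functions is at most
\begin{equation}\label{sum}
\sum_kh_k^m\,e^{C\br{n(k)}}\rho(n(k))\,\E\Big|\int_T^tf_k(X_s)\dd s\Big|.
\end{equation}

\emph{Case 1: active indices.} The integral equals $Z_t^k-Z_T^k$. Since
$m\le d-1$, cell $n$ contributes at most
\[
Ce^{C_2\br n}H_n^{-2/5}\sum_{h\ge H_n}h^{m-d+9/10}
\le Ce^{C_2\br n}H_n^{m-d+1/2}
\le Ce^{C_2\br n-K|n|/2}\,TH^{m+1/2}.
\]
The constant $C_2$ does not depend on $K$. We fix $K=2C_2+2$, and the total is
at most $CTH^{m+1/2}$.

\emph{Case 2: cells with $H_n>1$.} Here $|n|>c\log T$. Since $X_s$ has density
$\rho$, cell $n$ contributes at most $CTe^{-c|n|^2}$. The total is at most $C$.

\emph{Case 3: $h_k<H_{n(k)}\le1$.} Let $x_k$ be a point of the support of
$\varphi_k$. By \eqref{weight},
$|f_k-\varphi_k/\rho(x_k)|\le Ch_k|\varphi_k|/w_{n(k)}$. In Lemma~\ref{fine}
we have $N\le CTe^{-c|n|^2}$, by Theorem~\ref{stat} and because $|v|^{-3/2}M$
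is integrable for $d\ge2$. So cell $n$ contributes at most
\[
CTe^{-c|n|^2}\sum_{h<H_n}h^m\Big(\sqrt h+\min\big\{1,(Th^{d-1})^{-1/2}\big\}\Big).
\]
Up to a factor $e^{C\br n}$, the sum over dyadic $h$ is bounded by
$H^{m+1/2}$ if $2m>d-1$, by $T^{-m/(d-1)}$ if $2m<d-1$, and by
$T^{-1/2}\log(2T)$ if $2m=d-1$.

Since $H^{m+1/2}=T^{-(2m+1)/(2d)}$, the sum \eqref{sum} is at most
$CT^{1-\varepsilon^*}$, with an extra factor $\log(2T)$ when $2m=d-1$. As
$\varepsilon^*<1$, these bounds add up geometrically over the dyadic intervals
before $t$. This proves Theorem~\ref{upper}.

\section{Proof of Theorem \ref{stat}}\label{stationary}

Write $\Pi\Phi=\int\Phi M\dd v$. Let $\mathsf H^1$ be the space of functions
of $v$ with squared norm $\Pi(|\zeta|^2+|\nabla\zeta|^2)$, and let
$\mathsf H^{-1}$ be its dual with respect to $L^2(M)$. For functions of
$(x,v)$, put
\[
\|\Phi\|^2=\int\Pi|\Phi|^2\dd x,\qquad
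\|\Phi\|_{-1}^2=\int\|\Phi(x,\cdot)\|_{\mathsf H^{-1}}^2\dd x.
\]
The second norm measures the force needed to absorb an error term in the
Fokker--Planck equation. The two correctors are supplied by the following
propositions.

\begin{prop}\label{first}
For each $k$ there is a function $\psi_k(x,v)$, odd in $v$ and supported in
$Q_{n(k)}(2R)\times\R^d$, such that $r_k=\varphi_k+v\cdot\nabla_x\psi_k$
satisfies $\Pi r_k=0$. Moreover, with $h=h_k$,
\begin{gather*}
\|r_k\|_{-1}^2+\|\nabla_v\psi_k\|^2\le Ch^{d+1},\qquad
\|\psi_k\|^2+h^2\|\nabla_x\psi_k\|^2\le Ch^{d+5/3},\\
\sum_{l:\,h_l=h}|\nabla_x^i\psi_l(x,v)|\le Ch^{2/3-i}\qquad(i=0,1,2).
\end{gather*}
\end{prop}

\begin{prop}\label{second}
Let $n$ be a cell, $0<h\le1$ and $\tau=h^{2/3}$. There is a linear map
$S=S_{n,h}$ with the following properties. Let $\Phi$ be odd in $v$ and
supported in $Q_n(R)\times\R^d$. Then $S\Phi$ is even in $v$, is supported in
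$Q_n(2R)\times\R^d$, and satisfies $\Pi S\Phi=0$ and
\begin{gather}
\|S\Phi\|\le C\tau\|\Phi\|,\qquad
\|\nabla_vS\Phi\|\le C\tau\big(\|\Phi\|+\tau\|\nabla_x\Phi\|+\|\nabla_v\Phi\|\big),
\label{Sa}\\
\|S\Phi\|_\infty\le Ch^{1/3}\big(\|\Phi\|_\infty+h^2\|\nabla_x^2\Phi\|_\infty\big).
\label{Sb}
\end{gather}
If the $x$-support of $\Phi$ lies in a ball of radius $r\ge h$, then also
\begin{equation}\label{Sc}
\|\Phi+v\cdot\nabla_xS\Phi\|_{-1}^2\le C(r/\tau)\|\Phi\|^2.
\end{equation}
\end{prop}

Both proofs integrate along free trajectories. Fix an even smooth probability
density $\kappa$ supported in $\{\frac12\le|s|\le1\}$. Let
$\sigma(s)=\frac12\operatorname{sgn}s-\int_0^s\kappa$, and define
\[
I_\tau\Phi=\tau\int\sigma(s)\Phi(x+s\tau v,v)\dd s,\qquad
A_\tau\Phi=\int\kappa(s)\Phi(x+s\tau v,v)\dd s.
\]
The operator $I_\tau$ reverses parity in $v$. Since $\sigma'=\delta_0-\kappa$,
\begin{equation}\label{transport}
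\Phi+v\cdot\nabla_xI_\tau\Phi=A_\tau\Phi.
\end{equation}
The Fourier multipliers in $x$ of $I_\tau$ and $A_\tau$ are
$\tau\hat\sigma(\tau v\cdot\xi)$ and $\hat\kappa(\tau v\cdot\xi)$. Here
$\hat\kappa$ is a Schwartz function and
$|\hat\sigma(s)|+|\hat\sigma'(s)|\le C\br s^{-1}$.

Recall that multiplication by $v$ is bounded from $\mathsf H^1$ to $L^2(M)$,
and hence from $L^2(M)$ to $\mathsf H^{-1}$. In particular,
\[
\sup_{v_1}\int|\zeta|^2M\dd v_2\cdots\mathrm dv_d
\le\int\big|\partial_1(|\zeta|^2M)\big|\dd v\le C\|\zeta\|^2_{\mathsf H^1}.
\]
By rotation and duality, any function with $|\omega(s)|\le C\br s^{-1}$
therefore satisfies
\begin{equation}\label{strip}
\begin{aligned}
\|\omega(\tau v\cdot\xi)\zeta\|_{L^2(M)}&\le C\br{\tau\xi}^{-1/2}\|\zeta\|_{\mathsf H^1},\\
\|\omega(\tau v\cdot\xi)\zeta\|_{\mathsf H^{-1}}&\le C\br{\tau\xi}^{-1/2}\|\zeta\|_{L^2(M)}.
\end{aligned}
\end{equation}
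Finally, for a cell $n$, let $\chi$ be the translate of a fixed smooth cutoff
that equals $1$ on $Q_n(R+1)$ and is supported in the interior of $Q_n(2R)$.

\subsection{Proof of Proposition \ref{first}}

Let $\tau=h^{2/3}$ and $\psi=I_\tau\varphi_k$. By scaling,
$\int|\hat\varphi_k|^2|\xi|^s\dd\xi\le Ch^{d-s}$ for $-3\le s\le1$. The case
$s=-3$ uses $\int\varphi_k=0$ and $d\ge2$. Plancherel's theorem and
\eqref{strip} with $\zeta=1$ give
\[
\|\psi\|^2+h^2\|\nabla_x\psi\|^2\le C\tau h^{d+1}=Ch^{d+5/3},\qquad
\|\nabla_v\psi\|^2\le C\tau^3h^{d-1}=Ch^{d+1}.
\]
Because $\kappa$ vanishes near $0$, we have $\hat\kappa=\omega'$ for a
Schwartz function $\omega$. Gaussian integration by parts and \eqref{strip}
show that, for $\lambda>0$,
\[
|\Pi(\hat\kappa(\lambda v_1)\zeta)|
=\lambda^{-1}\big|\Pi\big(\omega(\lambda v_1)(v_1\zeta-\partial_1\zeta)\big)\big|
\le C\lambda^{-3/2}\|\zeta\|_{\mathsf H^1}.
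\]
Hence $\|A_\tau\varphi_k\|_{-1}^2\le C\tau^{-3}h^{d+3}=Ch^{d+1}$. By
\eqref{transport},
\[
\varphi_k+v\cdot\nabla_x(\chi\psi)=\chi A_\tau\varphi_k+(v\cdot\nabla\chi)\psi.
\]
So $\chi\psi$ satisfies all the integral bounds required of $\psi_k$. It
satisfies the pointwise bound because
$\sum_{h_l=h}|\nabla^i\varphi_l|\le Ch^{-i}$.

It remains to remove the velocity average
$e=\chi\,\Pi A_\tau\varphi_k+\nabla\chi\cdot\Pi(v\psi)$. By the last display,
$e$ has integral zero. We claim that $\|e\|_{C^2}\le Ch^{d+1}$. This is clear
if $h=1$, so let $h<1$. The operator $\Pi A_\tau$ is convolution with a
mixture of Gaussians of widths between $\tau/2$ and $\tau$. The vanishing
moments thus bound the first term by $C(h/\tau)^{3d+7}\tau^{-2}=Ch^{d+1}$. On
the support of $\nabla\chi$, the function $\psi$ vanishes unless
$|v|\ge1/\tau$. So the second term is smaller than any power of $h$.

Integrating one coordinate at a time, we find a vector field $\mathbf w$
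supported in $Q_{n(k)}(2R)$ with $\operatorname{div}\mathbf w=e$ and
$\|\mathbf w\|_{C^2}\le Ch^{d+1}$. Choose $c_d$ so that
$c_d\Pi(v_1^2/\br v)=1$, and set
\[
\psi_k=\chi\psi-c_d\br v^{-1}v\cdot\mathbf w(x).
\]
Then $\Pi r_k=0$. The added term respects all the bounds, because at most
$Ch^{-d}$ such terms of scale $h$ are nonzero at any point. \qed

\subsection{Proof of Proposition \ref{second}}

Let $E_\tau$ be the operator with Fourier multiplier
$\mathsf e=\br{\tau\xi}e^{-(\tau v\cdot\xi)^2/2}$. This multiplier is even in
$v$, and $\Pi\mathsf e=1$. Define
\[
S^0\Phi=I_\tau\Phi-E_\tau\Pi I_\tau\Phi,\qquad S\Phi=\chi S^0\Phi.
\]
The claims about parity, support and average follow. By \eqref{strip},
\begin{gather*}
\big|\widehat{\Pi I_\tau\Phi}(\xi)\big|\le
C\tau\br{\tau\xi}^{-1/2}\|\hat\Phi(\xi,\cdot)\|_{L^2(M)},\qquad
\|\mathsf e\|_{L^2(M)}\le C\br{\tau\xi}^{1/2},\\
\|\nabla_v\mathsf e\|_{L^2(M)}\le C\br{\tau\xi}^{3/2},\qquad
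\|(v\cdot\xi)\mathsf e\|_{\mathsf H^{-1}}\le C/\tau.
\end{gather*}
For the last bound, write $se^{-s^2/2}$ as a product of two Schwartz functions
and use both lines of \eqref{strip}. These estimates give \eqref{Sa}. With
\eqref{transport} they also give
\[
\|\Phi+v\cdot\nabla_xS^0\Phi\|_{-1}^2\le
\frac C\tau\int|\xi|^{-1}\|\hat\Phi(\xi,\cdot)\|_{L^2(M)}^2\dd\xi.
\]
Under the support condition, $\|\hat\Phi(\xi,\cdot)\|^2_{L^2(M)}\le Cr^d\|\Phi\|^2$.
Splitting the integral at $|\xi|=1/r$ and using $d\ge2$, we bound it by
$Cr\|\Phi\|^2$. The cutoff adds at most
$C\tau^2\|\Phi\|^2\le C(r/\tau)\|\Phi\|^2$. This proves \eqref{Sc}.

The multiplier $e^{-(\tau v\cdot\xi)^2/2}$ averages along a line, so it is a
contraction in the supremum norm. The moment inequality for the square root of
$1-\tau^2\Delta_x$ gives
\[
\|(1-\tau^2\Delta_x)^{1/2}\Phi\|_\infty
\le C\|\Phi\|_\infty^{1/2}\|(1-\tau^2\Delta_x)\Phi\|_\infty^{1/2}
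\le\frac{C\tau}h\big(\|\Phi\|_\infty+h^2\|\nabla_x^2\Phi\|_\infty\big).
\]
The operator $I_\tau$ commutes with this square root and has norm at most
$C\tau$. Since $\tau^2/h=h^{1/3}$, we obtain \eqref{Sb}. \qed

\subsection{The invariant density and the force}

All indices in this subsection are active. Let
\[
G(z)=\prod_k\frac{a_k}{\pi\cosh(a_kz_k)},\qquad
G_{k_1\dots k_j}=G^{-1}\partial_{z_{k_1}}\cdots\partial_{z_{k_j}}G\quad(j\le3).
\]
Then $|G_{k_1\dots k_j}|\le Ca_{k_1}\cdots a_{k_j}$. Two of these functions
are orthogonal in $L^2(G\dd z)$ unless they have the same set of indices.
Hence, for coefficients in any Hilbert space,
\begin{equation}\label{orth}
\int\Big|\sum\Phi_{k_1\dots k_j}G_{k_1\dots k_j}\Big|^2G\dd z
\le C\sum a_{k_1}^2\cdots a_{k_j}^2|\Phi_{k_1\dots k_j}|^2.
\end{equation}
Let $\tilde f_l$ be $\varphi_l$ times the mollification of $1/\rho$ at scale
$H_{n(l)}$. Define
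\[
\psi_{kl}=S_{n(l),H_{n(l)}}(\tilde f_l\psi_k),\qquad
\Theta=\sum_k\psi_kG_k+\sum_{k,l}\psi_{kl}G_{kl},\qquad
p=(\rho+\Theta)MG.
\]
Since $\rho f_k=\varphi_k$, direct differentiation gives
\begin{equation}\label{FP}
\Big(v\cdot\nabla_x+\sum_lf_l\,\partial_{z_l}\Big)p=(v\cdot\nabla\rho+r)MG,
\end{equation}
where
\[
r=\sum_kr_kG_k+\sum_{k,l}r_{kl}G_{kl}+\sum_{k,l,l'}f_{l'}\psi_{kl}G_{kll'},
\qquad r_{kl}=f_l\psi_k+v\cdot\nabla_x\psi_{kl}.
\]
We have $\Pi r_k=\Pi\psi_{kl}=0$, and $\psi_k,r_{kl}$ are odd in $v$. Thus
$\Pi r=\Pi\Theta=0$.

To estimate these terms, fix a cell $n$ and let $k$ run over its active
indices. The corresponding terms vanish for $x\notin Q_n(5R)$. They involve
only indices $l,l'$ whose cells lie in $Q_n(6R)$, and we restrict the sums to
these. For such indices $H_{n(l)}$ is comparable to $H_n$. Summing geometric
series over the scales, we deduce from Proposition~\ref{first} that
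\begin{equation}\label{ksum}
\begin{aligned}
\sum_ka_k^2\big(\|r_k\|_{-1}^2+\|\nabla_v\psi_k\|^2\big)&\le C\eta^2w_n^2,\\
\sum_ka_k^2\|\nabla_x^i\psi_k\|^2&\le C\eta^2w_n^2H_n^{2/3-2i}&&(i=0,1),\\
\sum_ka_k|\nabla_x^i\psi_k|&\le C\eta w_nH_n^{1/6-i}&&(i=0,1,2).
\end{aligned}
\end{equation}
By \eqref{weight}, we also have the pointwise bounds, for $i\le2$,
\begin{equation}\label{lsum}
\sum_la_l|\nabla^i\tilde f_l|\le CH_n^{-1/2-i},\qquad
\sum_lh_la_l^2\tilde f_l^2\le C,\qquad
\sum_la_l|f_l-\tilde f_l|\le CH_n^{1/2}.
\end{equation}

\emph{Positivity.} For fixed $z$, apply \eqref{Sb} to
$\sum\tilde f_l\psi_kG_{kl}$, one cell of $l$ at a time. The terms of $\Theta$
with $n(k)=n$ then add up to at most
\[
C\eta w_n\big(H_n^{1/6}+H_n^{1/3}H_n^{-1/2}H_n^{1/6}\big)\le C\eta w_n.
\]
By \eqref{weight}, $|\Theta|\le C\eta\rho$. Choose $\eta_0$ so that
$|\Theta|\le\rho/2$. Then $p$ is a probability density. Its $(x,v)$-marginal
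is $\rho M$ and its $(x,z)$-marginal is $\rho G$. In particular,
$\int|z_k|\,p\le C/a_k$.

\emph{Size of the error.} By \eqref{Sa}, \eqref{ksum} and \eqref{lsum},
\[
\sum_{k,l}a_k^2a_l^2\|\psi_{kl}\|^2\le C\eta^2w_n^2H_n,\qquad
\sum_{k,l}a_k^2a_l^2\|\nabla_v\psi_{kl}\|^2\le C\eta^2w_n^2H_n^{1/3}.
\]
The first of these bounds and $\sum_{l'}a_{l'}^2f_{l'}^2\le C/H_n$ give
\[
\sum_{k,l,l'}a_k^2a_l^2a_{l'}^2\|f_{l'}\psi_{kl}\|^2\le C\eta^2w_n^2.
\]
The $x$-support of $\tilde f_l\psi_k$ lies in a ball of radius $Ch_l$. So
\eqref{Sc} gives
\[
\sum_{k,l}a_k^2a_l^2\|r_{kl}\|_{-1}^2
\le C\sum_{k,l}a_k^2a_l^2\Big(\frac{h_l}{H_n^{2/3}}\|\tilde f_l\psi_k\|^2
+\|(f_l-\tilde f_l)\psi_k\|^2\Big)\le C\eta^2w_n^2.
\]
Now use \eqref{orth}, together with $w_n^2/\rho\le w_n\le Ce^{-c|n|^2}$ on
$Q_n(5R)$. For every cell $n$ we obtain
\begin{equation}\label{energy}
\int\!\!\int_{Q_n(2R)}\big(\|r\|_{\mathsf H^{-1}}^2+\Pi|\nabla_v\Theta|^2\big)
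\frac G\rho\dd x\dd z\le C\eta^2e^{-c|n|^2}.
\end{equation}

\emph{The force.} Since $\Pi r=0$, the Gaussian Poincar\'e inequality and the
Riesz theorem provide a vector field $\mathbf g$, depending linearly on $r$,
with
\[
\nabla_v\cdot(M\mathbf g)=Mr,\qquad \Pi|\mathbf g|^2\le2\|r\|^2_{\mathsf H^{-1}}.
\]
Take a Borel version of $\mathbf g$ and define
\[
\mathbf F=-\gamma v+\frac{\nabla\rho+\gamma\nabla_v\Theta-\mathbf g}{\rho+\Theta},
\qquad
u=\frac{\gamma\nabla_v\Theta-\mathbf g-\Theta\nabla\log\rho}{\rho+\Theta}.
\]
Then $\mathbf F=\nabla\log\rho-\gamma v+u$. The required bound on $u$ under
$p$ follows from \eqref{energy}, \eqref{rho} and $|\Theta|\le C\eta\rho$.
Moreover, $\mathbf Fp=\gamma\nabla_vp+(\nabla\rho-\mathbf g)MG$. So \eqref{FP}
becomes
\[
v\cdot\nabla_xp+\sum_lf_l\,\partial_{z_l}p+\nabla_v\cdot(\mathbf Fp)=\gamma\Delta_vp
\]
in the sense of distributions. This is the stationary Fokker--Planck equation
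of the system in Theorem~\ref{stat}.

We conclude with the superposition principle \cite[Theorem 2.5]{Tr}. It states
that a narrowly continuous probability solution of a Fokker--Planck equation
on a bounded time interval, whose Borel coefficients are integrable against
it, is the family of marginals of a solution of the martingale problem. Our
coefficients are integrable against $p$. Hence there is a solution with law
$p$ at every time. By L\'evy's theorem,
$(V_t-V_0-\int_0^t\mathbf F\dd s)/\sqrt{2\gamma}$ is a Brownian motion. This
proves Theorem~\ref{stat}.

\section{An example}\label{example}

Take $d=2$ and the coefficients used in the experiments of \cite{CD}:
$b^E(x)=-2x$, $b^I(x,x')=kx'$ and $\gamma=3$, with $0\le k<2$. Then
$\rho(x)=\pi^{-1}e^{-|x|^2}$ and $b(x)=-2x=\nabla\log\rho(x)$, and
Assumption~\ref{ass} holds.

Put $g(t)=e^{-t}-e^{-2t}\ge0$ and $J_t=\int_0^tX_s\dd s$. The self-interacting
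dynamics of \cite{CD}, started at the origin, solves
\[
X_t=\int_0^tg(t-s)\Big(\frac ksJ_s\dd s+\sqrt6\dd B_s\Big).
\]
Iterating this equation gives $J_t=\int_0^t\mathsf R(t,s)\dd B_s$, with a
deterministic kernel $\mathsf R(t,s)\ge\sqrt6\int_0^{t-s}g$. Therefore
$\E\Wc_1(\Ec_t(X),\mu_X^*)\ge\E|J_t|/t\ge ct^{-1/2}$ for $t\ge1$. No better
analysis can take that scheme beyond the exponent $1/2$.

By Theorem~\ref{upper}, adding to the equilibrium force a self-interaction of
arbitrarily small mean square brings the error down to $O(t^{-3/4})$. By
Theorem~\ref{lower}, no force satisfying \eqref{budget} improves this order.

\end{document}
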